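# Limits of coupling-based importance weights for Markov chain Monte Carlo diagnostics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight harmonization turns the meetings of coupled Markov chains into nonnegative unbiased importance weights, and hence into upper bounds on $f$-divergences from stationarity. We ask how many iterations can be saved by any other exactly unbiased rule that treats the coupled kernel as a black box. Suppose that the initial log-density ratio is bounded by $L$, that chains are coupled in pairs which meet with at least a fixed probability $p\le 1/2$ per step and then stay together, and that the number of chains is unrestricted. Nonnegative rules which, like harmonization, remain unbiased when the coupling depends on the past need order $L$ iterations to make their total variation bound small in the worst case. If unbiasedness is only required for memoryless couplings, the optimal order drops to $\log L$: we construct such a rule and prove a matching lower bound. With signed weights, a constant number of iterations suffices. We also find the optimal orders for the Kullback–Leibler and chi-squared divergences. For a Gaussian autoregression in dimension $d$, with $\exp\{o(d\log d)\}$ chains coupled in groups of fixed size $m$, the best rule of the first kind is asymptotically slower than the chain itself by the factor $\mathrm{KL}(\pi\|\mu_0)/\log m$. Like harmonization, our constructions need exponentially many chains.

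## 1. Introduction

### 1.1. Couplings, importance weights and convergence diagnostics

Let $K$ be a Markov kernel with invariant distribution $\pi=\gamma/Z$, where $Z$ is unknown, and let $\mu_t=\mu_0K^t$. Couplings of $K$ with itself give unbiased estimators of expectations under $\pi$ (Glynn and Rhee, 2014; Jacob et al., 2020). They also give computable bounds on the total variation distance between $\mu_t$ and $\pi$ (Biswas et al., 2019).

Corenflos and Dau (2025) obtain more from the same couplings. They give each of $M$ chains its initial importance weight, run the chains in coupled pairs, average the two weights of any pair that meets, and then change partners. This *weight harmonization* yields nonnegative unbiased estimates of $\mathrm d\gamma/\mathrm d\mu_t$, whose dispersion bounds $D_f(\pi\|\mu_t)$ for convex $f$. Their experiments show that the bounds are conservative, and more so as $M$ grows. They suggest three remedies: more interaction between chains, offline correction of the weights, and control variates. Phan et al. (2026) pursue the first, coupling more than two chains at a time, and report tighter bounds.

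Averaging has a known speed limit. One average of two masses raises the entropy by at most $\log 2$ times their sum, an observation which underlies the lower bounds for repeated averages of Chatterjee et al. (2022) and Movassagh et al. (2022); see Caputo et al. (2024) for larger blocks. It follows that the Kullback–Leibler bound of pairwise harmonization falls by at most $\log 2$ per iteration.

That argument concerns one update formula. It does not constrain a rule that reads the whole simulation, learns that meetings are frequent, and chooses its weights accordingly. General obstructions to nonnegative unbiased estimation are known (Jacob and Thiery, 2015), but they concern existence. Here nonnegative unbiased weights exist, and the question is how soon they can become nearly equal.

### 1.2. Contributions

We answer this question for exactly unbiased black-box rules. Such a rule may select partners adaptively and compute its weights offline, but it may not use transition densities, and it must be valid for every kernel. The answer depends on the sign of the weights and on a property that we call *robustness*: remaining unbiased when the coupling depends on the past. Harmonization is robust.

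Section 2 defines the rules. Section 3 shows that a robust nonnegative rule can, in expectation, move mass only along successive meetings. The speed limit of averaging therefore applies to all such rules. Section 4 constructs nonnegative weights that escape this limit and are exactly unbiased for every memoryless coupling, which is the setting of Corenflos and Dau (2025).

Section 5 shows that these results are sharp. When $|\log \mathrm d\pi/\mathrm d\mu_0|\le L$, under a uniform coupling assumption and with no limit on $M$, the best worst-case number of iterations for pairwise rules has the following order as $L\to\infty$.

| Unbiased rule | Total variation | Kullback–Leibler | Chi-squared |
|---|---|---|---|
| Nonnegative and robust | $L$ | $L$ | $L$ |
| Nonnegative | $\log L$ | $\log L$ | $L$ |
| Signed | $1$ | $\log L$ | $L$ |

*Table 1. Optimal orders of the number of iterations (Theorem 5.1).*

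Harmonization attains the first row. It thus has the optimal order for chi-squared, and can be improved exponentially for the other two divergences. Section 5 also gives the exact first-order limit of robust nonnegative rules on the Gaussian benchmark of Corenflos and Dau (2025). Section 6 discusses what the model leaves out. Proofs are in the Supplement.

### 1.3. Notations and assumptions

State spaces are Polish, and $\mu_0$ and $\pi$ are mutually absolutely continuous. We write $g=\mathrm d\pi/\mathrm d\mu_0$ and $v=\mu_0(g^2)\in[1,\infty]$. Chain $i$ has state $X_r^i$ at time $r$. The $X_0^i$ are independent draws from $\mu_0$, with initial weights $Zg(X_0^i)$. Logarithms are natural, and $C$ is a universal constant that may change from line to line.

## 2. Weighting rules and their diagnostics

### 2.1. Black-box rules

A *coupling* specifies the joint next move of any ordered group of chains, in such a way that each chain moves according to $K$ given the past. It is *memoryless* if this move is a fixed kernel of the group's current states. A general coupling, called *adapted*, may also depend on the time, the labels, and the past states and groups.

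A *problem* consists of $\mu_0$, $\gamma$, $K$, a coupling, and a measurable *summary* $h:\mathcal X\to\mathbb R^{\mathbb N}$. The summary is whatever is recorded about a state, such as its coordinates.

**Definition 2.1.** A *rule* with $M$ chains, horizon $t\ge1$ and group size $m$ is a randomized measurable procedure of the following form.

1. It observes the initial weights and summaries.
2. At each step $r=1,\dots,t$, it uses its observations to partition the chains into ordered groups of size at most $m$. The groups move according to the coupling, independently given the past.
3. After each step, it observes the new summaries and which chains *meet*, that is, share both a group and a state.
4. At time $t$, it outputs weights $w^1,\dots,w^M$.

Rules with $m=2$ are called *pairwise*.

**Definition 2.2.** A rule is *unbiased* if, for every problem with a memoryless coupling, its weights are integrable and
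$$
\mathbb E\sum_{i=1}^M w^i\varphi(X_t^i)=M\gamma(\varphi)\qquad\text{for all bounded measurable }\varphi. \tag{1}
$$
It is *robust* if this holds for every problem with an adapted coupling. It is *nonnegative* if it never outputs a negative weight.

Because (1) must hold for all problems, a rule may use the summaries but cannot presume that they determine the states.

By *harmonization* we mean any rule that starts from the initial weights and changes them only by averaging, online, the weights of chains that have just met. Such an average leaves $\sum_i w^i\varphi(X^i)$ unchanged, and each chain moves by $K$ given the past. Harmonization is therefore robust; this is the proof of Proposition 4.1 of Corenflos and Dau (2025).

### 2.2. Unbiased weights as diagnostics

For convex $f$ with $f(1)=0$, the *diagnostic* of an unbiased rule is
$$
\mathcal D_f=\frac1M\sum_{i=1}^M\mathbb E f(w^i/Z).
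$$
For a uniform label $I$, equation (1) gives $\mathbb E(w^I/Z\mid X_t^I)=(\mathrm d\pi/\mathrm d\mu_t)(X_t^I)$. Hence $D_f(\pi\|\mu_t)\le\mathcal D_f$ by Jensen's inequality. For harmonization, this is the non-asymptotic bound of Corenflos and Dau (2025, Section 4.3).

We write $\mathcal D_{\rm TV}$, $\mathcal D_{\rm KL}$ and $\mathcal D_{\chi^2}$ for $f(x)=|x-1|/2$, $x\log x-x+1$ and $(x-1)^2$. For signed rules we replace the second function by $1-x$ on $x<1$, which gives a convex majorant on $\mathbb R$. Since the weights have mean $Z$,
$$
\mathcal D_{\rm TV}=\frac1M\sum_i\mathbb E(w^i/Z-1)_+=\frac1M\sum_i\mathbb E(1-w^i/Z)_+ . \tag{2}
$$

In practice $Z$ is replaced by the average weight. For harmonization, this changes the expected total variation statistic by at most $(v/M)^{1/2}/2$. For any unbiased rule, each of the three diagnostics is, when finite, the limit of the self-normalized statistic as independent runs are pooled.

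## 3. Lower bounds

### 3.1. Robust weights travel only through meetings

For a measurable set $A$, let $R_0(A)=\{i:X_0^i\in A\}$. Let $R_r(A)$ consist of $R_{r-1}(A)$ and every chain that meets one of its members at step $r$. These are the chains *reached* from $A$.

**Theorem 3.1 (Transport along meetings).** *For every robust nonnegative rule, every problem and every measurable $A$,*
$$
\mathbb E\sum_{i\in R_t(A)}w^i\ \ge\ M\gamma(A).
$$

No conservation law, linearity or online structure is assumed. The proof attaches rare hidden tags to the chains, so that the rule is occasionally denied the sight of a meeting. Unbiasedness for all tag frequencies forces the chains in a meeting to carry the same expected total weight whether or not the meeting is seen. Testing a nonnegative estimator against a rare perturbation of its input is an idea of Jacob and Thiery (2015).

Combining the theorem with (2) and $|R_t(A)|\le m^t|R_0(A)|$ gives the following.

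**Corollary 3.2.** *Every robust nonnegative rule satisfies*
$$
\mathcal D_{\rm TV}\ \ge\ \pi(A)-\frac{\mathbb E|R_t(A)|}{M}\ \ge\ \pi(A)-m^t\mu_0(A).
$$

The last bound involves neither the kernel nor the number of chains. Its supremum over $A$ is a hockey-stick divergence, a quantity which also governs one-step list couplings (Phan et al., 2026, Theorem 2.2).

### 3.2. A perfect sampling example

The following is a version of the example in Section 6.2 of Corenflos and Dau (2025).

**Example.** Fix $L>0$ and $0<p\le1/2$, and put $\eta=1/(1+e^L)$. Let $\pi$ be uniform on $[0,1]$ and let $A=[0,1-\eta]$. Take $g=e^L$ on $A$ and $g=e^{-L}$ elsewhere, so that $\mu_0(A)=\eta$. Let $K(x,\cdot)=\pi$, and let the summary be the state itself. A pair in distinct states receives a common draw with probability $p$, and independent draws otherwise. A pair in equal states receives a common draw. We call this problem $\mathcal S(L,p)$.

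All true divergences vanish after one step, but the diagnostics do not.

**Theorem 3.3 (Three obstructions).** *On $\mathcal S(L,p)$, consider an unbiased pairwise rule with any number of chains.*

1. *If it is nonnegative and robust, then $\mathcal D_{\rm TV}\ge1-\eta-\eta(1+p)^t$.*
2. *If it is nonnegative, then for every $N>0$,*
$$
\mathcal D_{\rm TV}\ge1-(1+p)^t(\eta+1/N)-2^{N(t+1)}\eta .
$$
3. *Whatever its signs, $\mathcal D_f\ge(1-p)^t\eta f(e^L)$ for each of the three functions $f$ of Section 2.2.*

## 4. Faster weights via control variates

In this section each pair is passed to the coupling in a fresh uniformly random order at every step. A memoryless coupling may thus be taken to be symmetric.

### 4.1. Signed weights from a single meeting

Take $M\ge4$ even and keep the same pairs throughout. Consider a chain $X$ with initial weight $a$, whose partner $Y$ has initial weight $a'$. Let $\hat Z$ be the mean initial weight of the other $M-2$ chains, and give $X$ the weight
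$$
w=\hat Z+(a-a')\mathbb 1\{X_t\ne Y_t\}. \tag{3}
$$
This correction is in the spirit of the signed measures of Glynn and Rhee (2014) and Jacob et al. (2020), and of the coupling control variates of Goodman and Lin (2009).

**Proposition 4.1.** *Rule (3) is robust. For a memoryless coupling,*
$$
2\mathcal D_{\rm TV}\le\mathbb E\big[|g(X_0)-g(Y_0)|\,\mathbb 1\{X_t\neq Y_t\}\big]+\{v/(M-2)\}^{1/2}.
$$

### 4.2. Restoring nonnegativity

Each chain now has two valid weights. The initial weight $a$ is positive but typically tiny. The signed weight $b$ is typically close to $Z$ but occasionally very negative.

Harmonizing a team of $n$ chains would give chain $r$ a weight $\sum_iH_{ri}a_i$, where $H$ is doubly stochastic. We add the control variates $b_i-a_i$ one at a time, never staking more than the sum accumulated so far can cover. This resembles a betting martingale (see, e.g., Waudby-Smith and Ramdas, 2024). A multiplier $\psi_i$ of mean one absorbs the rare large losses.

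The accumulated sum typically grows geometrically, so full stakes are possible after order $L$ terms. A team of polynomial size in $L$ is then enough, and it harmonizes in order $\log L$ rounds.

A *round of length $\ell$* for an even number of chains draws a uniform perfect matching, keeps it for $\ell$ steps, and averages over each pair that meets at the last of these steps.

**Algorithm 1.** Harmonization with sequential control variates

*Input:* an even $n\ge2$ and integers $s,\ell\ge1$, $B\ge2$. Set $k=\lceil20\log n\rceil$, $M=6Bn$ and $t=s+k\ell$.

1. *Run fixed pairs.* Arrange the chains in $3B$ blocks of $n$ pairs, and run each pair for $s$ steps.

2. *Compute marks.* For each chain, let $a,a'$ be the initial weights of itself and its partner, and let $J$ indicate that the two differ at time $s$. Split the $3B-1$ pairs that hold the same position in the other blocks into fixed sets of sizes $B$, $B$ and $B-1$.
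   - Let $V$ be the mean initial weight of the first chains of the first set.
   - Let $\hat Z$ be the corresponding mean for the second set, with each weight truncated at $BV$.
   - Put $\Delta_1=(a'\wedge BV)J$. Let $\Delta_2,\dots,\Delta_B$ be the same expression, with the same $V$, for the first chains of the third set.

   With $\bar\Delta=B^{-1}\sum_{j=1}^B\Delta_j$, set
$$
b=\hat Z+a-(a\wedge BV)(1-J)-\Delta_1,\qquad
\psi=\frac{V+\Delta_1}{V+\bar\Delta},\qquad
U=2V+\frac1B\sum_{j=2}^B\Delta_j .
$$

3. *Harmonize.* In each block, the $n$ first chains form one team and the $n$ second chains another. Run $k$ rounds of length $\ell$ in each team, and record the product $H$ of its averaging matrices.

4. *Compute weights.* Label a team by $1,\dots,n$. For chain $r$, start from $S_0=0$ and, for $i=1,\dots,n$, set
$$
\lambda_i=\min\{H_{ri},\,S_{i-1}/U_i\},\qquad
S_i=S_{i-1}+\frac{(H_{ri}-\lambda_i)a_i+\lambda_ib_i}{\psi_i}.
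$$

*Output:* $w^r=S_n\prod_{j=1}^n\psi_j$.

**Theorem 4.2 (Nonnegative weights in logarithmically many rounds).** *Algorithm 1 is a nonnegative unbiased rule for all values of its parameters. Suppose that the coupling is memoryless and that:*

- *(a) a coupled pair started independently from $\mu_0$ satisfies $\mathbb E[\{1+g(Y_0)\}\mathbb 1\{X_s\ne Y_s\}]\le n^{-4}$;*
- *(b) there is a set $\mathcal C$ with $\mu_u(\mathcal C)\ge1-n^{-3}$ for all $u$, such that a pair started anywhere in $\mathcal C^2$ is equal after $\ell$ steps with probability at least $1/2$;*
- *(c) $B\ge n^8v$.*

*Then*
$$
\mathcal D_{\rm TV}\le C\,\frac{1+\mathrm{KL}(\mu_0\|\pi)}{n}.
$$
*If also $|\log g|\le L$, then $\mathcal D_{\rm KL}\le C(1+L)^2/n$.*

**Remark.** Unbiasedness uses the fact that the meetings in step 3 depend on the marks only through the states at time $s$. An adapted coupling can break this property, so there is no conflict with Theorem 3.1.

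## 5. The optimal number of iterations

### 5.1. Uniformly coupled chains

Let $\mathcal P(L,p)$ be the class of problems with $|\log g|\le L$ and a memoryless coupling under which any pair meets in one step with probability at least $p$, and with probability one if its states are equal. The bound $p$ is the uniform coupling assumption of Corenflos and Dau (2025, Section 4.4).

For a given type of rule and a given $f$, let $T$ be the least horizon at which some pairwise rule of that type has $\mathcal D_f\le\varepsilon$ throughout $\mathcal P(L,p)$. The rule and its number of chains may depend on $L$, $p$ and $\varepsilon$.

**Theorem 5.1 (Optimal orders).** *Fix $0<\varepsilon\le1/5$. For every $0<p\le1/2$ and all $L\ge L_0(p,\varepsilon)$, the product $pT$ equals the corresponding entry of Table 1 up to a factor depending only on $\varepsilon$. All nine lower bounds hold on the single problem $\mathcal S(L,p)$. The upper bounds use $e^LL^{O(1)}$ chains, and harmonization attains the first row.*

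### 5.2. A Gaussian autoregression

Fix $\rho\in(0,1)$, $\beta\ne0$ and $\varsigma\ge1$, put $\sigma^2=1-\rho^2$, and let
$$
\pi=\mathcal N(0,I_d),\qquad \mu_0=\mathcal N(\beta1_d,\varsigma^2I_d),\qquad K(x,\cdot)=\mathcal N(\rho x,\sigma^2I_d).
$$
Then $\mathrm{KL}(\pi\|\mu_0)=\kappa d$ for a constant $\kappa>0$. The explicit Gaussian marginals show that the chain mixes at time $\{1+o(1)\}t_d$, where
$$
t_d=\frac{\log d}{2\log(1/\rho)}.
$$

**Theorem 5.2 (Sharp Gaussian limit).** *Fix $\delta\in(0,1)$ and let $d\to\infty$.*

1. *Let $2\le m\le d^{O(1)}$ and $\log M=o(d\log d)$. For any adapted coupling and any summary, every robust nonnegative rule has $\mathcal D_{\rm TV}\to1$ if*
$$
t\le(1-\delta)\,t_d\,\frac{\kappa d}{\log m}.
$$
2. *For fixed $m\ge2$, harmonization with a suitable memoryless coupling, a suitable schedule and $\log M=O(d)$ achieves $\mathcal D_{\rm TV}\to0$ with $t\le(1+\delta)\,t_d\,\kappa d/\log m$.*
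3. *With the pairwise reflection maximal coupling and $\log M=O(d)$, Algorithm 1 achieves $\mathcal D_{\rm TV}\to0$ with $t=O(t_d\log d)$. Rule (3) does so with $t\le(1+\delta)t_d$.*

Corenflos and Dau (2025, Section 5.1) take $\beta=10$ and $\varsigma^2=5$. For these values, the best robust nonnegative pairwise rule is asymptotically about $15d$ times slower than the chain. Groups of polynomial size save at most a factor $O(\log d)$. Algorithm 1 reduces the slowdown to $O(\log d)$ using only pairs.

## 6. Discussion

### 6.1. Summary

Within the black-box model, offline corrections and control variates cannot remove the delay of harmonization while the weights remain nonnegative and robust. Groups of size $m$ can spread mass by at most a factor $m$ per step. Giving up robustness alone yields an exponential improvement for total variation and Kullback–Leibler, and under uniform coupling no nonnegative unbiased pairwise rule improves on that order.

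### 6.2. Scope and remaining questions

We count iterations rather than total work, and make no claim that Algorithm 1 is practical. Harmonization also needs exponentially many chains: on $\mathcal S(L,p)$ it has $\mathcal D_{\rm TV}\ge(1-M\eta)(1-e^{-L})$, because no chain may start in $A$. With fewer chains its self-normalized statistic can fall much earlier than $\mathcal D_f$. Our lower bounds concern $\mathcal D_f$, which is the guaranteed upper bound.

The lower bounds do not cover methods that evaluate transition densities, as backward simulation does, or that copy, restart or lag chains. They also do not cover weights that are only asymptotically unbiased, or that are valid only for reversible kernels.

In the Gaussian example, the optimal horizon for nonnegative unbiased pairwise rules lies between the orders $t_d$ and $t_d\log d$. We have not closed this gap.

## References

Biswas, N., Jacob, P. E. and Vanetti, P. (2019). Estimating convergence of Markov chains with L-lag couplings. *Advances in Neural Information Processing Systems* 32.

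Bou-Rabee, N., Eberle, A. and Zimmer, R. (2020). Coupling and convergence for Hamiltonian Monte Carlo. *Ann. Appl. Probab.* 30, 1209–1250.

Caputo, P., Quattropani, M. and Sau, F. (2024). Repeated block averages: entropic time and mixing profiles. arXiv:2407.16656.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Chatterjee, S., Diaconis, P., Sly, A. and Zhang, L. (2022). A phase transition for repeated averages. *Ann. Probab.* 50, 1–17.

Corenflos, A. and Dau, H.-D. (2025). General coupling-based $f$-divergence diagnostics for Markov chain Monte Carlo. arXiv:2510.07559.

Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A, 377–389.

Goodman, J. B. and Lin, K. K. (2009). Coupling control variates for Markov chain Monte Carlo. *J. Comput. Phys.* 228, 7127–7136.

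Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82, 543–600.

Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43, 769–784.

Movassagh, R., Szegedy, M. and Wang, G. (2022). Repeated averages on graphs. arXiv:2205.04535.

Phan, B., Flamich, G., Khisti, A. and Asoodeh, S. (2026). Multi-marginal couplings for Metropolis–Hastings. arXiv:2605.12807.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86, 1–27.

---

# Supplementary Material

**Notations.** The $\sigma$-field $\mathcal F_r$ contains the run up to time $r$, including the choice of groups for step $r+1$. The *class* of a chain at a given step consists of itself and the chains it meets at that step.

## Supplement A. Proof of Theorem 3.1 (Transport along meetings)

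### A.1. Tagged extensions

Fix a problem, a measurable set $E$ and $\theta\in(0,1)$. A *tag* is a binary word of at most $t$ letters. The *$(E,\theta)$-extension* has states $(x,z)$, where $x$ is a base state and $z$ a tag. It moves $x$ by $K$ and tosses an independent coin $\xi\sim\mathrm{Bernoulli}(\theta)$.

- If $\xi=0$, the tag becomes empty.
- If $\xi=1$, the letter $\mathbb 1_E(x)$ of the state just left is appended, and the last $t$ letters are kept.

After $t$ steps the tag no longer depends on its initial value. Hence the law $\tilde\pi$ reached in $t$ steps from $x\sim\pi$ and the empty tag is invariant, and its first marginal is $\pi$. Put
$$
\tilde\gamma=Z\tilde\pi,\qquad \tilde\mu_0(\mathrm dx,\mathrm dz)=\tilde\pi(\mathrm dx,\mathrm dz)/g(x),\qquad \tilde h(x,z)=h(x).
$$
The initial weights are still $Zg(x)$. To sample from $\tilde\mu_0$, draw $X_0\sim\mu_0$, draw $X_{-t},\dots,X_{-1}$ from the conditional law of a stationary chain given $X_0$, and build the tag with coins $\xi_{1-t},\dots,\xi_0$.

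In the rest of this supplement, the base states move by the original coupling. The tags use independent coins $\xi_r^i$, for $1\le i\le M$ and $1-t\le r\le t$. Let $\Xi$ be the set of indices $(i,r)$ whose coin equals one. Given $\Xi$, the law of the run does not depend on $\theta$. For a function $Y$ of the run with $0\le Y\le w^i$, we therefore have
$$
\mathbb E_\theta Y=\sum_S\theta^{|S|}(1-\theta)^{2tM-|S|}\,\mathbb E(Y\mid\Xi=S). \tag{4}
$$
The conditional expectations are finite, because $w^i$ is integrable at $\theta=1/2$.

### A.2. Concealing meetings

For $0\le s\le t$, let $\mathbb P_{i,s}$ describe the following run on the original problem. At steps $s+1,\dots,t$ the rule is told that chain $i$ has met no other chain. All its other observations are truthful. In particular, $\mathbb P_{i,t}$ is the ordinary run.

Define $R_r=R_r(A)$ from the true meetings of the base states, and put
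$$
c_s=\sum_i\mathbb E_{i,s}\big[w^i;\ i\in R_s\big].
$$
We show that $c_0=M\gamma(A)$ and $c_{s+1}\ge c_s$. The theorem is the resulting inequality $c_t\ge c_0$.

**Step 1: the value of $c_0$.** Use the $(A,\theta)$-extension, with each chain using its own coins. Let $\varphi$ indicate that the tag has length $t$ and begins with 1. Then $\tilde\gamma(\varphi)=\theta^t\gamma(A)$. The value of $\varphi$ for chain $i$ at time $t$ is $\mathbb 1_A(X_0^i)\prod_{r=1}^t\xi_r^i$.

Apply (4) to $Y=w^i\varphi$. The only set of size at most $t$ that can contribute is $\{(i,1),\dots,(i,t)\}$. Given this set, chain $i$ has a nonempty tag at times $1,\dots,t$ and all other tags are empty. The run is then distributed as $\mathbb P_{i,0}$. Dividing (1) by $\theta^t$ and letting $\theta\to0$ gives $c_0=M\gamma(A)$.

**Step 2: a first identity.** Fix $s<t$. Use the $(\mathcal X,\theta)$-extension, and let $\varphi$ indicate that the tag has length at least $t-s$. Now $\tilde\gamma(\varphi)=Z\theta^{t-s}$, and the same argument gives
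$$
\sum_i\mathbb E_{i,s}[w^i]=MZ. \tag{5}
$$

**Step 3: a second identity.** Keep the extension and the test function of Step 2, but change the coupling at step $s+1$. After the base move, each chain in $R_{s+1}$ uses the coin of the least label in its base class. The other chains use their own coins. Write $j(i)$ for the label whose coin chain $i$ uses.

This is an adapted coupling. Indeed, $j(i)$ belongs to the group of $i$ and is determined by the past and by that group's base move. The coin used is therefore Bernoulli$(\theta)$ given those variables, and the groups remain conditionally independent.

The value of $\varphi$ for chain $i$ at time $t$ is now $\xi_{s+1}^{j(i)}\prod_{r=s+2}^t\xi_r^i$. The sets of size at most $t-s$ that contribute to (4) are
$$
S_j=\{(j,s+1)\}\cup\{(i,r):s+2\le r\le t\},\qquad 1\le j\le M,
$$
and $S_j$ contributes exactly on the event $\{j(i)=j\}$. Given any $S_j$, the run is the ordinary one up to and including the base move at step $s+1$, and this part of the run determines $j(i)$. On $\{j(i)=j\}$ there are two cases.

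- If $i\in R_{s+1}$, its whole class lies in $R_{s+1}$. That class, and no other chain, receives the one-letter tag, so step $s+1$ is reported truthfully. Afterwards only chain $i$ has a nonempty tag. The run continues as under $\mathbb P_{i,s+1}$.
- If $i\notin R_{s+1}$, then $j=i$ and no other chain uses that coin. The run continues as under $\mathbb P_{i,s}$.

Sum over $j$, divide (1) by $\theta^{t-s}$ and let $\theta\to0$. This gives
$$
\sum_i\Big(\mathbb E_{i,s+1}[w^i;\ i\in R_{s+1}]+\mathbb E_{i,s}[w^i;\ i\notin R_{s+1}]\Big)=MZ .
$$
Subtracting (5) yields $c_{s+1}=\sum_i\mathbb E_{i,s}[w^i;\ i\in R_{s+1}]$. Since $R_s\subset R_{s+1}$ and the weights are nonnegative, $c_{s+1}\ge c_s$. ∎

## Supplement B. Proof of Theorem 3.3 (Three obstructions)

On $\mathcal S(L,p)$, almost surely, two chains have equal states only if they have just met. A reached chain and an unreached partner therefore have distinct states, and meet with probability $p$. So, given the initial states, the expected number of chains reached from any fixed label is at most $(1+p)^t$.

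**Part 1.** We have $\mathbb E|R_t(A)|\le M\eta(1+p)^t$. Apply Corollary 3.2.

**Part 2.** We build a problem with a memoryless coupling in which the rule's observations have the same law. Its states are $(x,z)\in[0,1]\times\{0,\dots,t\}$, and its summary is $x$. Put
$$
u(x,0)=\mathbb 1\{x\notin A\},\qquad u(x,z)=z+1\quad(1\le z<t),\qquad u(x,t)=0.
$$
The kernel draws $x'\sim\pi$ and an independent fair coin $\xi$, and sets $z'=\xi\,u(x,z)$. It has an invariant law $\pi\otimes\nu$ with $\nu(0)\ge1/2$ and $\nu(t)=\nu(0)\eta2^{-t}\le\eta$. Take the target $\gamma\otimes\nu$ and the initial law $\mu_0\otimes\nu$.

To couple a pair, let $I=1$ if its states are equal, and draw $I\sim\mathrm{Bernoulli}(p)$ otherwise. Use a common base draw if $I=1$ and independent draws if $I=0$. With an independent uniform variable $\omega$, give both chains the coin
$$
\xi=\begin{cases}\mathbb 1\{\omega\le1/2\}&\text{if their values of }u\text{ agree},\\[2pt]
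(1-I)\,\mathbb 1\{\omega\le 1/(2-2p)\}&\text{otherwise.}\end{cases}
$$
A chain moving alone uses the first formula. The coin is fair in both cases, so the marginals are correct.

When $I=1$ the new tags agree. Consequently, the base states, the meetings and the output weights have the same joint law as on $\mathcal S(L,p)$. This base run is independent of the initial tags and of the variables $\omega$.

Define the ancestors of chain $i$ backwards. Let $P_t^i=\{i\}$, and let $P_{r-1}^i$ consist of $P_r^i$ and the chains its members meet at step $r$. Let $G$ be the set of labels $i$ such that $|P_0^i|\le N$ and no member of $P_0^i$ starts in $A$. Since $j\in P_0^i$ exactly when $i$ is reached from $j$, Markov's inequality gives
$$
\mathbb E|G|/M\ge1-(1+p)^t(\eta+1/N). \tag{6}
$$

Condition on the base run, and let $i\in G$. With probability at least $2^{-N(t+1)}$, all members of $P_0^i$ have initial tag 0 and all the variables $\omega$ they use are at most $1/2$.

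On that event, each $j\in P_r^i$ has tag $r$ at time $r$. To see this by induction, note that every member of $P_{r-1}^i$ has $u=r$ before step $r$. If $j$ meets its partner, the partner lies in $P_{r-1}^i$, the values of $u$ agree, and $\xi=1$. Otherwise $j$ is alone or $I=0$, and again $\xi=1$.

In particular, chain $i$ ends with tag $t$. Nonnegativity and (1) now give
$$
2^{-N(t+1)}\,\mathbb E\sum_{i\in G}w^i\le\mathbb E\sum_iw^i\mathbb 1\{z_t^i=t\}\le MZ\eta .
$$
By (2), $\mathcal D_{\rm TV}\ge M^{-1}\mathbb E\sum_{i\in G}(1-w^i/Z)$. Combining this with (6) proves the claim.

**Part 3.** Use the $(A,1-p)$-extension of Supplement A.1, with the following memoryless coupling. A pair shares its coin. It receives a common base draw if the coin is zero or its states are equal, and independent draws otherwise. The rule's observations again have the same law as on $\mathcal S(L,p)$, so its diagnostic is unchanged.

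Put $q=(1-p)^t$. Let $Q$ be the event that a uniformly chosen chain ends with a tag of length $t$ beginning with 1, and let $w$ be that chain's weight. Then $\mathbb P(Q)=q\eta$, while (1) gives $\mathbb E(w/Z;Q)=q(1-\eta)$. Since $f\ge0$ and $(1-\eta)/\eta=e^L$, Jensen's inequality on $Q$ gives $\mathcal D_f\ge q\eta f(e^L)$. ∎

## Supplement C. Proofs of Proposition 4.1 and Theorem 4.2 (Faster weights)

Both rules are homogeneous of degree one in the initial weights, so we take $Z=1$.

*Proof of Proposition 4.1.* The contribution of a pair to $\sum_iw^i\varphi(X_t^i)$ is
$$
\hat Z\{\varphi(X_t)+\varphi(Y_t)\}+(a-a')\{\varphi(X_t)-\varphi(Y_t)\},
$$
because the last difference vanishes when $X_t=Y_t$. Under any adapted coupling, conditioning on all the initial states replaces $\varphi(X_t)$ by $K^t\varphi(X_0)$, and likewise for $Y$. By independence, the expectation is $2\mu_t(\varphi)+2\{\pi(\varphi)-\mu_t(\varphi)\}=2\pi(\varphi)$. The bound follows from the triangle inequality and $\operatorname{Var}\hat Z\le v/(M-2)$. ∎

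Theorem 4.2 needs two lemmata. The first is the standard variance computation for random averaging.

**Lemma C.1.** *Suppose that any pair started in $\mathcal C^2$ is equal after $\ell$ steps with probability at least $1/2$. Let $H$ result from $k$ rounds of length $\ell$ on $n$ chains, and let $Q$ be the event that all chains are in $\mathcal C$ at the start of each round. For any vector $x$ with zero sum, conditionally on the past before these rounds,*
$$
\mathbb E(\|Hx\|^2;Q)\le(3/4)^k\|x\|^2 .
$$

*Proof.* Averaging coordinates $i$ and $j$ lowers $\|x\|^2$ by $(x_i-x_j)^2/2$. The sum of $(x_i-x_j)^2$ over a uniform perfect matching has mean $n\|x\|^2/(n-1)$. A round started in $\mathcal C^n$ therefore removes at least $\|x\|^2/4$ in expectation. Iterate. ∎

**Lemma C.2.** *For a memoryless coupling, the marks of a chain $X$ satisfy*
$$
\mathbb E(b-a\mid X_s,U)=0,\qquad \mathbb E\psi=1,\qquad -U\psi\le b\le a+\hat Z .
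$$

*Proof.* Condition on the first and third sets of auxiliary pairs. This fixes $V$ and $U$. Let $Y$ be the partner of $X$. By symmetry, and because $X_s=Y_s$ when $J=0$,
$$
\mathbb E\{(a\wedge BV)(1-J)\varphi(X_s)\}=\mathbb E\{(a'\wedge BV)(1-J)\varphi(X_s)\}.
$$
Hence $\mathbb E\{(b-a)\varphi(X_s)\}=\mathbb E[\{\hat Z-(a'\wedge BV)\}\varphi(X_s)]$. The variables $\hat Z$ and $a'\wedge BV$ have the same mean. Each is independent of $X_s$; for the second, this holds because the law of $X_s$ given $(X_0,Y_0)$ is $K^s(X_0,\cdot)$. This proves the first identity.

Given $V$, the variables $\Delta_1,\dots,\Delta_B$ are exchangeable, which gives $\mathbb E\psi=1$.

Finally, $\Delta_1\le BV$ implies $V+\bar\Delta\le U$, and so $U\psi\ge\Delta_1$. The definition of $b$ gives $-\Delta_1\le b\le a+\hat Z$. ∎

*Proof of Theorem 4.2.* Fix a team. Its $n$ vectors $(X_s^i,a_i,b_i,\psi_i,U_i)$ use disjoint sets of pairs, so they are independent.

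**Step 1: nonnegativity.** If $S_{i-1}\ge0$, then $0\le\lambda_i\le H_{ri}$ and $\lambda_ib_i/\psi_i\ge-\lambda_iU_i\ge-S_{i-1}$. Thus $S_i\ge0$.

**Step 2: unbiasedness.** Expanding the recursion gives
$$
w^r=\sum_i\{H_{ri}a_i+\lambda_i(b_i-a_i)\}\prod_{j\ne i}\psi_j . \tag{7}
$$
All terms are integrable, since $0<\psi_j\le B$.

Let $\mathcal G$ be generated by the team's states and matchings from time $s$ onwards. The coupling is memoryless, so this part of the run depends on the past only through $X_s^{1:n}$. Given $\mathcal G$, the marks are therefore independent across $i$, with their conditional laws given $X_s^i$.

The factor $\lambda_i\varphi(X_t^r)\prod_{j\ne i}\psi_j$ is determined by $\mathcal G$, $U_i$ and the marks with indices $j\ne i$. By Lemma C.2, its product with $b_i-a_i$ has mean zero.

Averaging at equal states leaves weighted sums unchanged, so
$$
\mathbb E\Big\{\sum_rH_{ri}\varphi(X_t^r)\ \Big|\ \mathcal F_s\Big\}=K^{t-s}\varphi(X_s^i).
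$$
Using independence and $\mathbb E\psi_j=1$, we conclude that
$$
\mathbb E\sum_rw^r\varphi(X_t^r)=\sum_i\mathbb E\{a_iK^{t-s}\varphi(X_s^i)\}=n\pi(\varphi).
$$

**Step 3: a likely event.** Call an index $i$ *good* if its auxiliary variables satisfy
$$
J=0,\qquad |V-1|\le\tfrac12,\qquad \hat Z\ge1-\tfrac1n,\qquad \tfrac1B\sum_{j\ge2}\Delta_j\le n^{-2}.
$$
By (a) and Markov's inequality, the first and last conditions fail with probabilities at most $n^{-4}$ and $n^{-2}$. By Chebyshev's inequality, the second fails with probability at most $4v/B$.

For the third, the inequality $(x-c)_+\le x^2/(4c)$ shows that, when $V\ge1/2$,
$$
\mathbb E(|\hat Z-1|\mid V)\le v/(2B)+(v/B)^{1/2}\le2n^{-4}.
$$
All $n$ indices are therefore good with probability at least $1-C/n$.

Apply Lemma C.1 to the $n$ centred coordinate vectors. Markov's inequality and (b) give
$$
\mathbb P\Big(\max_{r,i}|H_{ri}-\tfrac1n|>\tfrac1{2n}\Big)\le4n^3(3/4)^k+kn^{-2}\le C/n .
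$$
Outside an event of probability $C/n$, we thus have, for all $r$ and $i$,
$$
\tfrac1{2n}\le H_{ri}\le\tfrac3{2n},\qquad b_i\ge1-\tfrac1n,\qquad 1-2n^{-2}\le\psi_i\le1,\qquad U_i\le4. \tag{8}
$$

**Step 4: total variation.** Assume (8). Then $S_1\ge a_1/(2n)$ and $S_i\ge S_{i-1}+(1-1/n)\lambda_i$.

If $i\ge2$ and $\lambda_i<H_{ri}$, then $S_{i-1}<6/n$ and $\lambda_i\ge S_{i-1}/4$. In that case $S_i\ge\frac98S_{i-1}$. Since $S_i$ is nondecreasing, at most $1+9\log^+(12/a_1)$ indices $i\ge2$ are of this kind. As $\sum_iH_{ri}=1$,
$$
\sum_i\lambda_i\ge1-\frac{3}{2n}\{2+9\log^+(12/a_1)\}.
$$
Also $w^r\ge(1-2/n)(1-1/n)\sum_i\lambda_i$. Hence
$$
(1-w^r)_+\le C\{1+\log^+(1/a_1)\}/n .
$$
When (8) fails, we use $(1-w^r)_+\le1$. Finally,
$$
\mathbb E\log^+(1/a_1)=\mathrm{KL}(\mu_0\|\pi)+\mathbb E\log^+a_1\le\mathrm{KL}(\mu_0\|\pi)+1,
$$
and (2) gives the first bound.

**Step 5: Kullback–Leibler.** Suppose that $|\log g|\le L$. By (7) and Lemma C.2,
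$$
w^r\le\sum_iH_{ri}(a_i+\hat Z_i)\prod_{j\ne i}\psi_j . \tag{9}
$$
Let $F$ be the event that $J_i=0$ for all $i$, so that $\mathbb P(F^c)\le n^{-3}$. On $F$, every $\psi_j\le1$ and $w^r\le2e^L$. In general $\psi_j\le1+e^{2L}$, and so $\log^+ w^r\le n(2L+1)$.

Symmetry, independence and (a) give $\mathbb E(a+\hat Z)\le2$ and $\mathbb E\{(a+\hat Z)J\}\le n^{-4}$. By exchangeability,
$$
\mathbb E(\psi J)\le\mathbb EJ+\mathbb E\frac{\bar\Delta}{V+\bar\Delta}\le\mathbb EJ+\mathbb P(V<\tfrac12)+2\mathbb E\bar\Delta\le4n^{-4}.
$$
Sum (9) over $r$, and use $\sum_rH_{ri}=1$ and $\mathbb 1_{F^c}\le\sum_jJ_j$. This gives $n^{-1}\sum_r\mathbb E(w^r;F^c)\le8n^{-3}$.

For $x\ge0$, the function $x\log x-x+1$ is at most $|x-1|\max(1,\log^+x)$, and also at most $1+x\log^+x$. Use the first bound on $F$ and the second on $F^c$. Since $\mathrm{KL}(\mu_0\|\pi)\le L$,
$$
\mathcal D_{\rm KL}\le2(L+1)\mathcal D_{\rm TV}+n^{-3}+8(2L+1)n^{-2}\le C(1+L)^2/n .\qquad∎
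$$

## Supplement D. Proof of Theorem 5.1 (Optimal orders)

**Lower bounds.** The problem $\mathcal S(L,p)$ belongs to $\mathcal P(L,p)$, and we apply Theorem 3.3 as $L\to\infty$.

For robust nonnegative rules, part 1 gives $\mathcal D_{\rm TV}\to1$ uniformly over $t\le L/(2p)$. For nonnegative rules and $t\le(\log L)/(2p)$, part 2 with $N=L/(t+1)$ gives
$$
\mathcal D_{\rm TV}\ge1-\sqrt L\,\{\eta+(t+1)/L\}-2^L\eta\to1 .
$$
For nonnegative unbiased rules, Pinsker's inequality gives $\mathcal D_{\rm KL}\ge2\mathcal D_{\rm TV}^2$. This settles the first two columns of the first two rows.

The remaining entries follow from part 3 and the inequality $(1-p)^t\ge4^{-pt}$, valid for $p\le1/2$. For large $L$:

- if $t\le1/(2p)$, then $\mathcal D_{\rm TV}\ge(1-2\eta)/4>1/5$;
- if $t\le(\log L)/(2p)$, then $\mathcal D_{\rm KL}\ge L^{1-\log2}/2$;
- if $t\le L/(2p)$, then $\mathcal D_{\chi^2}\ge(e/2)^L/2$.

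**Upper bounds.** On $\mathcal P(L,p)$ we have $v\le e^L$. Given its initial states, a pair differs after $t$ steps with probability at most $q=(1-p)^t$.

For rule (3), Proposition 4.1 and $w/Z\le2e^L$ give
$$
\mathcal D_{\rm TV}\le q+\Big(\frac{e^L}{M-2}\Big)^{1/2},\qquad
\mathcal D_{\rm KL}\le2(L+1)\mathcal D_{\rm TV}.
$$
Directly from (3), $\mathcal D_{\chi^2}\le4e^Lq+2e^L/(M-2)$. Taking $M$ of order $e^L(L/\varepsilon)^2$ proves the third row.

Now let $\ell=\lceil1/p\rceil$ and $\mathcal C=\mathcal X$. Apply Lemma C.1 to the centred initial weights of all $M$ chains. After $k$ rounds of harmonization,
$$
\mathcal D_{\chi^2}\le e^L\{M^{-1}+(3/4)^k\}.
$$
For nonnegative weights, $\mathcal D_{\rm KL}\le\mathcal D_{\chi^2}$ and $4\mathcal D_{\rm TV}^2\le\mathcal D_{\chi^2}$. This proves the first row, and the last entry of the second.

Finally, apply Theorem 4.2 with the same $\ell$ and $\mathcal C$. Take $n$ even and of order $(1+L)^2/\varepsilon$, $s=\lceil p^{-1}\log(2n^4)\rceil$ and $B=\lceil n^8e^L\rceil$. Both $\mathcal D_{\rm TV}$ and $\mathcal D_{\rm KL}$ are then at most $\varepsilon$, and $t\le Cp^{-1}\log n$. ∎

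## Supplement E. Proof of Theorem 5.2 (Sharp Gaussian limit)

Under $\pi$, the variable $\log g$ is a sum of $d$ independent identically distributed terms of mean $\kappa$. Hence $d^{-1}\log g\to\kappa$ in probability. The product structure and $\varsigma\ge1$ also give $\log v=O(d)$ and $\mathrm{KL}(\mu_0\|\pi)=O(d)$.

### E.1. The lower bound

Put $\alpha=\delta/3$ and $A=\{\log g\ge(1-\alpha)\kappa d\}$. Then $\pi(A)\to1$ and $\mu_0(A)\le e^{-(1-\alpha)\kappa d}$. By Corollary 3.2, it is enough to show that $\mathbb E|R_t(A)|/M\to0$. Set
$$
\ell=\lfloor(1-\alpha)t_d\rfloor,\qquad \varrho=d^{1/2-\alpha/4},
$$
so that $\rho^{2\ell}\varrho^2\ge d^{\alpha/2}$.

**Step 1: different groups stay apart.** Let $Q_r$ be the event that, at every time $u\le r$, any two chains that were in different groups at step $u$ are at distance at least $\varrho$. At $u=0$, all groups are taken to be singletons.

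Given the past, the difference of two such chains has density at most $(4\pi\sigma^2)^{-d/2}$. A ball of radius $\varrho$ has volume at most $(2\pi e/d)^{d/2}\varrho^d$. (In these two expressions, $\pi$ is the circle constant.) Therefore
$$
\mathbb P(Q_t^c)\le(t+1)M^2(2d^{-\alpha/4}/\sigma)^d\to0 .
$$

**Step 2: distant chains meet slowly.** If $|x-y|\ge\varrho$ and $1\le j\le\ell$, the overlap of the Gaussian laws $K^j(x,\cdot)$ and $K^j(y,\cdot)$ is at most $\exp(-\rho^{2j}\varrho^2/8)$. Under any adapted coupling, two chains at distance at least $\varrho$ thus coincide within $\ell$ steps with conditional probability at most $\ell\exp(-d^{\alpha/2}/8)$.

**Step 3: growth in one window.** Fix $s<s'\le s+\ell$ and condition on $\mathcal F_s$. Let $i\in R_s(A)$, and let $G$ be its group at step $s$. The chains reached from $i$ during $(s,s']$ all lie in $G$, unless some $j\in G$ meets some $j'\notin G$ in that window.

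Suppose that this happens and that $Q_{s'}$ holds. Let $u\ge s$ be the last step before the meeting at which $j$ and $j'$ were in different groups. They are at distance at least $\varrho$ at time $u$, they share a group at step $u+1$, and they coincide within $\ell$ steps.

There are at most $m\ell$ choices of $(j,u)$. For each, $\mathcal F_u$ determines at most $m$ candidates for $j'$. By Step 2, the event has probability at most $m^2\ell^2\exp(-d^{\alpha/2}/8)$.

In all cases, at most $m^\ell$ chains are reached from $i$ in the window. Since $m^{\ell+2}\ell^2=\exp\{O(\log^2d)\}$, for large $d$ we obtain
$$
\mathbb E\big(|R_{s'}(A)|\mathbb 1_{Q_{s'}}\mid\mathcal F_s\big)\le(m+d^{-2})\,|R_s(A)|\mathbb 1_{Q_s}.
$$

**Step 4: conclusion.** There are $\lceil t/\ell\rceil=O(d)$ windows, and $\lceil t/\ell\rceil\log m\le\{1-2\alpha+o(1)\}\kappa d$. Hence
$$
\frac{\mathbb E|R_t(A)|}{M}\le\mathbb P(Q_t^c)+\mu_0(A)(m+d^{-2})^{\lceil t/\ell\rceil}\to0 .\qquad∎
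$$

### E.2. The reflection maximal coupling

We use the reflection maximal coupling (see, e.g., Bou-Rabee et al., 2020). Equal states move together. For $x\ne y$, put $z=\rho(x-y)/\sigma$ and $e=z/|z|$. Draw $\zeta\sim\mathcal N(0,I_d)$ and set $X'=\rho x+\sigma\zeta$. With probability $1\wedge\exp\{(|\zeta|^2-|\zeta+z|^2)/2\}$, set $Y'=X'$. Otherwise set $Y'=\rho y+\sigma(\zeta-2\langle e,\zeta\rangle e)$.

In the second case $X'-Y'=\sigma(|z|+2\langle e,\zeta\rangle)e$. That case requires $|\zeta+z|>|\zeta|$, so the coefficient of $e$ is positive. It follows that
$$
\mathbb E|X'-Y'|=|\mathbb E(X'-Y')|=\rho|x-y|.
$$
The coupling is maximal, so $\mathbb P(X'\ne Y')\le\rho|x-y|/\sigma$. Together these give
$$
\mathbb P(X_\ell\ne Y_\ell\mid X_0=x,Y_0=y)\le\rho^\ell|x-y|/\sigma. \tag{10}
$$
For a group of $m$ chains, draw $\zeta$ for the first chain and couple each of the others to it in this way. This is a star coupling in the terminology of Phan et al. (2026).

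Let $\mathcal C$ be a ball of radius $O(\sqrt d)$ whose complement has probability at most $e^{-d}$ under $\pi$ and under every $\mu_r$. Such a ball exists by Gaussian concentration.

### E.3. The matching harmonization scheme

Take $Z=1$ and $\alpha=\delta/5$, and set
$$
\ell=\lceil(1+\alpha)t_d\rceil,\qquad k=\lceil(1+3\alpha)\kappa d/\log m\rceil,\qquad M=m^k .
$$
For large $d$, the horizon $t=k\ell$ satisfies the stated bound.

Label the chains by $\{1,\dots,m\}^k$. In phase $j$, group the labels that differ only in coordinate $j$, order each group uniformly, and run the star coupling for $\ell$ steps. Average a group's weights if all its members then coincide. By (10), a group started in $\mathcal C^m$ succeeds with probability at least $1-q$, for some $q=q_d\to0$.

The members of a group enter each phase with independent identically distributed states and weights. Let $w_j$ denote a weight after $j$ phases. Define an idealized sequence by $\tilde w_0=g(X_0)$ and the following recursion. With probability $1-q$, the variable $\tilde w_{j+1}$ is the mean of $m$ independent copies of $\tilde w_j$; otherwise it is a single copy.

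We claim that, for every convex 1-Lipschitz function $f$,
$$
\mathbb Ef(w_j)\le\mathbb Ef(\tilde w_j)+2jme^{-d}. \tag{11}
$$
Let $\bar w$ be the mean weight of a group entering phase $j+1$. Its Jensen gap $m^{-1}\sum_if(w^i)-f(\bar w)$ lies in $[0,2\bar w]$. By unbiasedness and independence, the expectation of $\bar w$ on the event that some member is outside $\mathcal C$ is at most $me^{-d}$. Therefore
$$
\mathbb Ef(w_{j+1})\le q\,\mathbb Ef(w_j)+(1-q)\,\mathbb Ef(\bar w)+2me^{-d}.
$$
As a function of each of its $m$ inputs, $f(\bar w)$ is convex and $1/m$-Lipschitz. Replacing these inputs one at a time by copies of $\tilde w_j$ proves (11) by induction.

Now write $\tilde w_k=\sum_lc_lg_l$. The $g_l$ are independent copies of $g(X_0)$, and the coefficients $c_l\ge0$ are independent of them and sum to one. An index drawn with probabilities $c_l$ has coefficient $m^{-N}$, where $N\sim\mathrm{Binomial}(k,1-q)$.

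We truncate as in Chatterjee and Diaconis (2018), with $g_*=e^{(1+\alpha)\kappa d}$ and $c_*=e^{-(1+2\alpha)\kappa d}$. Split the centred sum into the parts with $g_l>g_*$, the remaining terms with $c_l>c_*$, and the rest. The rest has variance at most $c_*g_*$, so
$$
\mathbb E|\tilde w_k-1|\le2\pi(g>g_*)+2\,\mathbb P(m^{-N}>c_*)+(c_*g_*)^{1/2}.
$$
All three terms tend to zero, the second because $N/k\to1$ in probability. Taking $f(x)=|x-1|$ in (11) proves part 2. ∎

### E.4. The two faster rules

By (10), for a pair started independently from $\mu_0$,
$$
\mathbb E[\{1+g(Y_0)\}\mathbb 1\{X_s\ne Y_s\}]=O(\rho^s\sqrt d).
$$
Indeed, $|X_0-Y_0|$ has mean $O(\sqrt d)$ under both $\mu_0\otimes\mu_0$ and $\mu_0\otimes\pi$.

For Algorithm 1, take $n=2d^2$ and $B=\lceil n^8v\rceil$. Conditions (a) and (b) of Theorem 4.2 hold for large $d$ with the ball $\mathcal C$ and some $s,\ell=O(t_d)$. Then $\log M=O(d)$, $t=O(t_d\log d)$ and $\mathcal D_{\rm TV}=O(1/d)$.

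For rule (3), take $t=\lfloor(1+\delta)t_d\rfloor$ and $M=2\lceil dv\rceil+2$. Then $\rho^t\sqrt d\to0$, and Proposition 4.1 gives $\mathcal D_{\rm TV}\to0$. This proves part 3. ∎
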